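# An Outer Approximation Algorithm for Convex Multiplicative Programming with Optimal Evaluation Complexity for a Fixed Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a product of $p\ge2$ convex functions over a convex body $X$ contained in a known convex body $B\subset\mathbb R^n$. The factors take values in $[1,e^\Lambda]$ on $X$, where $\Lambda\ge1$ is known. We give an outer approximation algorithm that certifies a relative error $\varepsilon\le1$ after at most $77n(5\Lambda\sqrt{p/\varepsilon})^{p-1}+3\ln(\operatorname{vol}B/\operatorname{vol}X)$ first-order evaluations. For $n\ge p$ and $\varepsilon\le1/256$, the first term is optimal up to a factor $C^p$, with $C$ absolute, even among randomized algorithms. For fixed $p$ and $\Lambda$, we also prove a logarithmic bound under quadratic growth, and matching bounds for Lipschitz and for smooth factors whose regularity constant is not too small. Only evaluations are counted, not arithmetic operations.

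## 1. Introduction

The convex multiplicative programming problem is

$$P^*=\min P(x):=\prod_{j=1}^p f_j(x),\quad\text{s.t. }x\in X,\tag{$CP_X$}$$

where $p\ge2$, the set $X\subset\mathbb R^n$ is compact and convex, and the $f_j$ are convex and positive on $X$. It is closely tied to the multiobjective problem

$$\operatorname{Min} f(x)=(f_1(x),\dots,f_p(x)),\quad\text{s.t. }x\in X.\tag{$VP_X$}$$

We call $x\in X$ *$\varepsilon$-optimal* for $(CP_X)$ if $P(x)\le(1+\varepsilon)P^*$.

Problem $(CP_X)$ is NP-hard already for two linear factors [1]. Many algorithms for it work in the outcome space $\mathbb R^p$ or in a space of weights (see, e.g., [2–5]). Our starting point is the theorem of Thuy, Kim, and Thien [5, Theorem 3.6] that their reverse polyblock algorithm reaches any prescribed accuracy in finitely many steps. Each step solves a convex program in $n+1$ variables exactly, and no bound on the number of steps is stated.

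Quantitative results in this area usually count subproblems. Fully polynomial approximation schemes are known for a fixed number of linear factors [6, 7], and [8] bounds the iterations of a branch-and-bound method. The best available exponents come from second-order approximation, as in the work of Dudley [9] and Vavasis [10]. For $(VP_X)$, norm-minimizing outer approximation needs $O(\varepsilon^{-(p-1)/2})$ iterations [11, 12]. Pirani [13] proves a related bound for smooth difference-of-convex programs, which is sharp for uniform approximation. Solving $\varepsilon^{-(p-1)/2}$ subproblems separately by an optimal cutting plane method [14] gives a bound of order $n\varepsilon^{-(p-1)/2}\ln(1/\varepsilon)$ on the number of evaluations. We know of no better bound for general convex factors, and of no matching lower bound.

We use the following model. The set $X$ has nonempty interior and lies in a known convex body $B$. The $f_j$ are convex and Lipschitz on $B$, with no Lipschitz constant given. Positive lower and upper bounds for the factors are known, so that after scaling

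$$1\le f_j(x)\le e^\Lambda\quad(x\in X),\qquad\Lambda\ge1.\tag{1.1}$$

An *evaluation* at $x\in B$ returns the value and one subgradient of every $f_j$. It also either confirms that $x\in X$ or returns a closed halfspace containing $X$ but not $x$. We write

$$d=p-1,\qquad\rho=\ln(\operatorname{vol}B/\operatorname{vol}X).$$

If $X$ is given by convex inequalities, as in [5], a subgradient of a violated constraint supplies the halfspace. If $X$ is known explicitly, we may work in its affine hull with $B=X$ and $\rho=0$.

The paper has three main results.

(i) For $\varepsilon\le1$, a deterministic algorithm finds and certifies an $\varepsilon$-optimal point with at most
$$77\,n\bigl(5\Lambda\sqrt{p/\varepsilon}\bigr)^{p-1}+3\rho$$
evaluations. Under quadratic growth, the same algorithm needs $O(n\ln(2/\varepsilon))+3\rho$ evaluations, with a constant depending on $p$, $\Lambda$, and the growth rate (Theorem 3.1).

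(ii) For $n\ge p$ and $\varepsilon\le1/256$, every randomized algorithm needs
$$\frac n{96}\Bigl(\frac{\Lambda\sqrt{p/\varepsilon}}{1200}\Bigr)^{p-1}$$
evaluations in the worst case, even when $\rho\le\ln2$ (Theorem 3.5).

(iii) Fix $p$ and $\Lambda$, keep the restrictions of (ii), and let $X=B$ have diameter at most one. For $\kappa\ge\kappa_0(p,\Lambda)$, the optimal number of evaluations has order $\varepsilon^{-(p-1)/2}\min\{n,(\kappa/\varepsilon)^\nu\}$. Here $\nu=2$ for $\kappa$-Lipschitz factors and $\nu=1/2$ for factors with $\kappa$-Lipschitz gradients (Theorem 3.6).

The exponent $(p-1)/2$ is familiar from the approximation results above. The new point in (i) is that a subproblem costs only $O(n)$ evaluations on average, however small $\varepsilon$ is. The new point in (ii) is that this cost and the number of subproblems necessarily multiply.

Section 2 gives a procedure for solving a sequence of scalarizations of $(VP_X)$ with shared cuts. Section 3 applies it to $(CP_X)$ and proves the lower bounds.

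## 2. Solving a Sequence of Scalarizations of Problem $(VP_X)$

### 2.1. Theoretical Basis

Past evaluations define a cutting plane *model* in the sense of Kelley [15]. Let $\hat X$ be the intersection of $B$ with all returned halfspaces. Let $\hat f_j:\mathbb R^n\to\mathbb R$ be the maximum of the constant $1$ and the linearizations of $f_j$ at all evaluated feasible points. Then $X\subseteq\hat X$, and $\hat f_j\le f_j$ on $X$, with equality at the evaluated feasible points. Thus the convex set

$$\hat G=\hat f(\hat X)+\mathbb R^p_+$$

is an outer approximation of $f(X)+\mathbb R^p_+$.

For $u\in\mathbb R^d$, put $u_p=0$ and $\bar u=\frac1p\sum_{j=1}^pu_j$. Define

$$\varphi_u(y)=\frac1p\sum_{j=1}^pe^{2(u_j-\bar u)}y_j^2,\qquad F_u=\varphi_u\circ f,\qquad\hat F_u=\varphi_u\circ\hat f.$$

The function $\hat F_u$ is convex. Let $L(u)=\min_{\hat X}\hat F_u$ and $V(u)=\min_XF_u$. Let $M(u)$ be the least value of $F_u$ at an evaluated feasible point, or $+\infty$ if there is none. Then

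$$0<L(u)\le V(u)\le M(u).$$

For $x\in X$, define $u(x)\in U:=[-\Lambda,\Lambda]^d$ by $u_j(x)=\ln(f_p(x)/f_j(x))$. The first proposition is a quantitative form of the arithmetic–geometric mean parametrization used in [2].

**Proposition 2.1.** *Let $\psi(w)=\ln\bigl(\frac1p\sum_{j=1}^pe^{2(w_j-\bar w)}\bigr)$ for $w\in\mathbb R^d$. For every $x\in X$,*

$$F_u(x)=P(x)^{2/p}e^{\psi(u-u(x))},\qquad0\le\psi(w)\le2\|w\|_\infty^2.\tag{2.1}$$

*Proof.* With $v=u(x)$ we have $f_j(x)=P(x)^{1/p}e^{-(v_j-\bar v)}$, which gives the identity. For a uniform index $J\in\{1,\dots,p\}$, the variable $\zeta=2(w_J-\bar w)$ has mean zero and ranges over an interval of length $l\le4\|w\|_\infty$. Jensen's inequality and Hoeffding's lemma give $1\le\mathbb Ee^\zeta\le e^{l^2/8}$. □

For a fixed model, define the relative gap and its sublevel sets by

$$\gamma_u(x)=\frac{\hat F_u(x)}{L(u)}-1,\qquad S_u(\delta)=\{x\in\hat X\mid\gamma_u(x)\le\delta\}.$$

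Contracting toward a minimizer of $\hat F_u$ shows that

$$\operatorname{vol}S_u(c\delta)\le c^n\operatorname{vol}S_u(\delta)\qquad(c\ge1,\ \delta>0).\tag{2.2}$$

By (1.1) and $\hat f_j\ge1$, we have $X\subseteq S_u(e^{2\Lambda})$. Hence, in every model,

$$\operatorname{vol}S_u(h^2)\ge(he^{-\Lambda})^{2n}\operatorname{vol}X\qquad(0<h\le1).\tag{2.3}$$

The next fact allows cuts made for one weight to be reused for another.

**Proposition 2.2.** *Fix a model. Let $0<h\le1/5$, let $k\ge0$ be an integer, and suppose $\|u-u'\|_\infty\le kh$. Then*

$$\gamma_{u'}(x)+10h^2\le5^k\bigl(\gamma_u(x)+10h^2\bigr)\qquad(x\in\hat X).$$

*Proof.* By subdividing the segment from $u$ to $u'$, it suffices to treat $k=1$. Write

$$|y|^2=\varphi_u(y)/L(u)=\sum_ja_jy_j^2,\qquad R(y)=\sum_jr_ja_jy_j^2,\qquad r_j=e^{2(u'_j-u_j)}.$$

Then $R$ is a positive multiple of $\varphi_{u'}$, and $|r_j-1|\le e^{2h}-1\le\sigma:=5h/2\le1/2$.

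Let $y^*$ be the point of least norm $|\cdot|$ in $\hat G$, so $|y^*|=1$. For $y\in\hat G$, put $t=|y-y^*|$. Convexity of $\hat G$ gives $|y|^2-1\ge t^2$. By the Cauchy–Schwarz inequality,

$$\bigl|R(y)-R(y^*)-(|y|^2-1)\bigr|=\Bigl|\sum_j(r_j-1)a_j(y_j-y_j^*)(y_j+y_j^*)\Bigr|\le\sigma t(2+t).$$

It follows that $R(y)-R(y^*)\ge t^2/2-2\sigma t\ge-2\sigma^2$ throughout $\hat G$. For $y=\hat f(x)$ and $\gamma=\gamma_u(x)\ge t^2$, it also follows that

$$R(y)-R(y^*)\le\gamma+2\sigma\sqrt\gamma+\sigma\gamma\le\tfrac52\gamma+\sigma^2.$$

Finally, $\min_{\hat G}R\ge1/2$. Therefore

$$\gamma_{u'}(x)=\frac{R(\hat f(x))-\min_{\hat G}R}{\min_{\hat G}R}\le5\gamma+6\sigma^2\le5\gamma+40h^2.\qquad\square$$

*Remark 2.3.* The squares in $\varphi_u$ matter. Take $f(x)=(1+x,2-x)$ on $[0,1]$ and use ordinary weighted sums. Every point has gap zero at equal weights, but changing one weight by $h$ creates a gap of order $h$ rather than $h^2$. Euclidean nearest points are also used in [9, 11], to count approximating facets.

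### 2.2. The Algorithm

The following procedure is the center of gravity method of Levin and Newman (see [14]), applied to a model that is kept between calls.

**Algorithm 1** (input: $u\in\mathbb R^d$, $0<h\le1/5$, and the current model).

*Step 1.* If $M(u)\le(1+h^2)L(u)$, stop.

*Step 2.* Evaluate at the centroid of $K=\{x\in\hat X\mid\hat F_u(x)\le M(u)\}$. Update the model and return to Step 1.

We use Grünbaum's theorem [16]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Theorem 2.4.** *Starting with no evaluations, call Algorithm 1 with $(u^1,h_1),\dots,(u^I,h_I)$, where $1/5\ge h_1\ge\dots\ge h_I>0$. The inputs may be chosen adaptively. Put $k_1=0$ and $k_i=\lceil\|u^i-u^{i-1}\|_\infty/h_{i-1}\rceil$ for $i\ge2$. Every call terminates, and the total number of evaluations is at most*

$$9n\sum_{i=1}^I(1+k_i)+5n\Bigl(\Lambda+\ln\frac1{h_I}\Bigr)+3\rho.\tag{2.4}$$

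*Proof.* Consider one call, with input $(u,h)$, and let $K_1\supseteq K_2\supseteq\cdots$ be the sets used in Step 2. Suppose that $K_{s+1}$ occurs, and let $c$ be the centroid of $K_s$.

If $c\notin X$, then $K_{s+1}$ lies in a halfspace that excludes $c$. If $c\in X$, the updated model satisfies $\hat F_u(c)=F_u(c)\ge M(u)>L(u)$. A subgradient $g$ of $\hat F_u$ at $c$ is then nonzero, and $K_{s+1}\subseteq\{x\mid\langle g,x-c\rangle\le0\}$. In both cases,

$$\operatorname{vol}K_{s+1}\le(1-1/e)\operatorname{vol}K_s.$$

Each $K_s$ contains the current set $S_u(h^2)$. By (2.3), the call therefore ends after a finite number $t$ of evaluations.

Let $W$ be the volume of $S_u(h^2)$ at the end of the call. Suppose $t\ge1$, and let $\hat X^-,\hat F_u^-,L^-,M^-$ refer to the model just before the last evaluation. The final value of $L(u)$ is at most $V(u)\le M^-$. Thus the final set $S_u(h^2)$ lies in

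$$\{x\in\hat X^-\mid\hat F_u^-(x)\le(1+h^2)M^-\}.$$

If $M^-=\infty$, this set is $K_t$. Otherwise $M^->(1+h^2)L^-$ gives

$$\frac{(1+h^2)M^--L^-}{M^--L^-}\le2+h^2\le3,$$

so its volume is at most $3^n\operatorname{vol}K_t$ by (2.2). Consequently,

$$W\le3^n(1-1/e)^{t-1}\operatorname{vol}K_1.\tag{2.5}$$

We now compare consecutive calls. Write $t_i$ and $W_i$ for the values of $t$ and $W$ in call $i$, and put $W_0=\operatorname{vol}B$. For $i\ge2$, take the model at the end of call $i-1$, set $h=h_{i-1}$, and define

$$A=\{x\in\hat X\mid\gamma_{u^i}(x)+10h^2\le11\cdot5^{k_i}h^2\}.$$

The stopping rule provides an evaluated feasible point $x'$ with $\gamma_{u^{i-1}}(x')\le h^2$. Proposition 2.2 gives $x'\in A$. Since $M(u^i)\le\hat F_{u^i}(x')$, the set $K_1$ of call $i$, if it occurs, lies in $A$. Clearly $S_{u^i}(h_i^2)\subseteq A$ as well.

Applying Proposition 2.2 in the reverse direction gives $A\subseteq S_{u^{i-1}}(11\cdot25^{k_i}h^2)$. By (2.2),

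$$\operatorname{vol}A\le(11\cdot25^{k_i})^nW_{i-1}.$$

Together with (2.5), this yields

$$W_i\le(33\cdot25^{k_i})^n(1-1/e)^{t_i-1}W_{i-1}.\tag{2.6}$$

Inequality (2.6) also holds when $t_i=0$, because then $W_i\le\operatorname{vol}A$. It holds for $i=1$ because $K_1=B$.

Multiply (2.6) over $i$ and take logarithms. With $\lambda=-\ln(1-1/e)>0.45$, the bound (2.3) for $W_I$ gives

$$\lambda\sum_i(t_i-1)\le n\sum_i(\ln33+k_i\ln25)+2n\Bigl(\Lambda+\ln\frac1{h_I}\Bigr)+\rho.$$

This implies (2.4). □

An individual call may be expensive, but the logarithm in (2.4) is paid only once for the whole sequence.

## 3. Application to Problem $(CP_X)$

### 3.1. Outer Approximation Algorithm

For $\ell=0,1,\dots$, put $\eta_\ell=2^{-\ell}\Lambda/\lceil5\Lambda\rceil$, so that $1/6\le\eta_0\le1/5$. Divide $U$ into $N_\ell=(\Lambda/\eta_\ell)^d$ closed cubes of side $2\eta_\ell$, called the cubes of *level $\ell$*. List them in the usual back-and-forth order, in which consecutive cubes share a facet.

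**Algorithm 2.**

*Initialization.* Start with no evaluations, and declare every cube of level $0$ active.

*Iteration $\ell=0,1,2,\dots$*

1. Visit the active cubes of level $\ell$ in the listed order. For a cube $Q$ with center $u$, call Algorithm 1 with $(u,\eta_\ell)$, and then set $\beta(Q)=\bigl(e^{-2\eta_\ell^2}L(u)\bigr)^{p/2}$.
2. Let $x^{\rm best}$ minimize $P$ among all evaluated feasible points, and set $\theta=P(x^{\rm best})$.
3. Discard each active cube $Q$ with $\theta\le(1+\varepsilon)\beta(Q)$.
4. If no active cube remains, return $x^{\rm best}$ and the lower bound $\theta/(1+\varepsilon)$. Otherwise replace each remaining cube by its $2^d$ subcubes of level $\ell+1$, which become active.

**Theorem 3.1.** *Assume the model of Section 1 and let $0<\varepsilon\le1$.*

*(a) Algorithm 2 returns an $\varepsilon$-optimal point and a valid lower bound for $P^*$ after at most*

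$$77\,n\bigl(5\Lambda\sqrt{p/\varepsilon}\bigr)^{p-1}+3\rho$$

*evaluations.*

*(b) Suppose in addition that, for some $u^*\in U$ and $\mu>0$,*

$$P(x)\ge P^*\exp\bigl(\mu\|u(x)-u^*\|_\infty^2\bigr)\qquad(x\in X).\tag{3.1}$$

*Then it uses at most $Cn\ln(2/\varepsilon)+3\rho$ evaluations, where $C$ depends only on $p,\Lambda,\mu$. Neither $u^*$ nor $\mu$ is an input.*

*Proof.* (a) By (2.1), we have $P(x)\ge\beta(Q)$ whenever $x\in X$ and $u(x)\in Q$. At termination the discarded cubes cover $U$. Since $\theta$ never increases, it follows that $\theta\le(1+\varepsilon)P^*$.

At the end of the call for a cube $Q$ of level $\ell$ with center $u$, we have $M(u)\le e^{\eta_\ell^2}L(u)$. Also, (2.1) shows that some evaluated feasible point has product at most $M(u)^{p/2}$. Hence, in Step 3,

$$\beta(Q)\ge e^{-3p\eta_\ell^2/2}\max\{\theta,V(u)^{p/2}\}.\tag{3.2}$$

Since $e^{\varepsilon/2}\le1+\varepsilon$, all cubes are discarded once $\eta_\ell^2\le\varepsilon/(3p)$. The last level $\ell^*$ therefore satisfies

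$$1/\eta_{\ell^*}\le\max\bigl\{6,\,2\sqrt{3p/\varepsilon}\bigr\}\le5\sqrt{p/\varepsilon}.\tag{3.3}$$

We apply Theorem 2.4. Level $\ell$ makes at most $N_\ell$ calls. Distances between its centers are multiples of $2\eta_\ell$, and the path through all its centers has length less than $2\eta_\ell N_\ell$. Moves within the level thus contribute at most $2N_\ell$ to $\sum k_i$. For $\ell\ge1$, the move into the level contributes at most the integer $2\Lambda/\eta_{\ell-1}=\Lambda/\eta_\ell\le N_\ell$. Hence

$$\sum_i(1+k_i)\le4\sum_{\ell\le\ell^*}N_\ell\le8N_{\ell^*}.$$

Moreover, $\Lambda+\ln(1/\eta_{\ell^*})\le\Lambda/\eta_{\ell^*}\le N_{\ell^*}$. The bound (2.4) is therefore at most $77nN_{\ell^*}+3\rho$, and (3.3) proves (a).

(b) Constants in this part depend only on $p,\Lambda,\mu$. The function $\psi$ and its gradient vanish at $0$. Its Hessian is positive definite, because its quadratic form in a direction $a$ is four times the variance of $(a_1,\dots,a_d,0)$ under positive weights. Thus $\psi(w)\ge c\|w\|_\infty^2$ on $[-2\Lambda,2\Lambda]^d$ for some $c>0$. Combining this with (2.1), (3.1), and the triangle inequality gives some $\mu'>0$ such that

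$$V(u)^{p/2}\ge P^*\exp\bigl(\mu'\|u-u^*\|_\infty^2\bigr)\qquad(u\in U).\tag{3.4}$$

Let $x^*$ be optimal, and consider Step 3 at level $\ell$. If $u(x^*)$ lies in a cube discarded earlier, then $\theta\le(1+\varepsilon)P^*$. Otherwise it lies in an active cube, and (3.2) gives $\theta\le e^{3p\eta_\ell^2/2}P^*$. In either case a surviving cube has $\beta(Q)<e^{3p\eta_\ell^2/2}P^*$. By (3.2) and (3.4), its center satisfies

$$\mu'\|u-u^*\|_\infty^2\le3p\eta_\ell^2.$$

It follows that all active centers at any level $\ell\ge1$ are within $O(\eta_\ell)$ of $u^*$. This is also true at level $0$, since $\eta_0\ge1/6$. Each level therefore makes $O(1)$ calls, and every $k_i$ is $O(1)$. There are $O(\ln(2/\varepsilon))$ levels by (3.3), so (2.4) proves (b). □

*Remark 3.2.* Since $P\le e^{p\Lambda}$ on $X$, running Algorithm 2 with tolerance $\varepsilon e^{-p\Lambda}$ gives an absolute gap below $\varepsilon$, which is the criterion used in [5]. Condition (3.1) holds if $P(x)-P^*\ge c\|f(x)-y^*\|^2$ on $X$ for some $c>0$ and some optimal outcome $y^*$. It also holds when $f_1=\dots=f_p$. That case is ordinary convex minimization, for which deterministic methods need order $n\ln(1/\varepsilon)$ evaluations as $\varepsilon\to0$ [14].

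### 3.2. A Matching Lower Bound

We hide many independent convex problems in one factor, and only one of them leads to the optimal product. Basu, Jiang, Kerger, and Molinaro [17] use a similar strategy across the fibers of a mixed-integer program. Maxima of signed coordinates come from [14], their randomized analysis as a guessing problem from [18], and their local smoothing from [19]. From now on, $\|\cdot\|$ is the Euclidean norm.

Fix $m\ge1$, and put $Z=[-1,1]^m$ and $\tau=1/(8m)$. For a real vector $a$ of any length, define

$$\operatorname{smax}(a)=\max\Bigl\{\langle\lambda,a\rangle-\frac\tau2\|\lambda\|^2\Bigm|\lambda\ge0,\ \sum_t\lambda_t=1\Bigr\}.$$

This convex function lies between $\max a-\tau/2$ and $\max a$. Its gradient is the maximizing $\lambda$, which is the projection of $a/\tau$ onto the simplex. The gradient therefore has norm at most one and is $1/\tau$-Lipschitz. Moreover, $\lambda_t=(a_t-b)_+/\tau$ for some $b\ge\max a-\tau$. Hence coordinates smaller than $\max a-\tau$ have weight zero and can be deleted without changing the value or the other weights.

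A *key* is a list of $m$ pairs $(\xi_t,r_t)$, with $\xi_t\in\{-1,1\}$ and $r_t\in\{\frac1{4m},\frac2{4m},\dots,\frac m{4m}\}$. It defines $a_t(z)=\xi_tz_t-r_t$ and two convex functions from $Z$ to $[0,3]$:

$$H^0(z)=2+\operatorname{smax}\bigl(-\tfrac12,a_1(z),\dots,a_m(z)\bigr),\qquad H^1(z)=2+\operatorname{smax}\bigl(a_1(z),\dots,a_m(z)\bigr).$$

We say that $z$ *opens* the key if $\max_ta_t(z)\le-3/8$. The properties of $\operatorname{smax}$ give

$$H^0\ge\tfrac{23}{16}>\sqrt2,\qquad H^1(-\xi)\le1,\qquad H^0=H^1\text{ near every }z\text{ that does not open the key}.\tag{3.5}$$

Choose $N$ keys and an index $i^*\in\{1,\dots,N\}$ independently and uniformly. Let $H_i$ be the function $H^0$ of key $i$ for $i\ne i^*$, and let $H_{i^*}$ be the function $H^1$ of key $i^*$. A *query* $(i,z)$ returns $H_i(z)$ and $\nabla H_i(z)$.

**Proposition 3.3.** *Suppose an algorithm makes at most $T$ queries and then, with probability at least $2/3$, outputs a pair $(i^*,z)$ such that $z$ opens key $i^*$. Then $T\ge mN/96$.*

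*Proof.* By fixing its random choices, we may assume the algorithm is deterministic. A fixed $z$ opens a random key with probability at most $1/2$, since opening requires $\xi_1z_1<0$. Thus $T\ge1$. Regard the output as one more query, and say that key $i$ is *opened* if some query $(i,z)$ has $z$ opening it.

Consider the *null run*, in which all answers come from the functions $H^0$, stopped after at most $T+1$ queries. By (3.5), it makes the same queries as the real run up to and including the first query that opens key $i^*$. The null run is independent of $i^*$. It must therefore open at least $2N/3$ keys in expectation.

We generate its answers by revealing the keys gradually. Each *group* $(i,t)$ has $2m$ candidates $(\xi,r)$, exactly one of which is true. At a query $(i,z)$, give each candidate $(\xi,r)$ of each group $(i,t)$ the score $\xi z_t-r$. Visit these candidates in decreasing order of score, with a fixed rule for ties, in two phases:

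1. Proceed until a true candidate is reached. Its score is $s=\max_ta_t(z)$.
2. Continue through all remaining candidates of score at least $s-\tau$.

The outcomes of these visits determine the answer to the query.

Call a visit a *probe* if neither that candidate nor the true candidate of its group has been visited before. The outcomes of all other visits are already known. Given the past, the $j$th probe of a group finds the true candidate with probability $1/(2m-j+1)\ge1/(2m)$. Phase 1 therefore makes at most $2m$ probes in expectation. Phase 2 makes at most $2m$ visits, because scores with the same $t$ and $\xi$ are at least $1/(4m)>\tau$ apart. The expected number of probes in the null run is at most $4m(T+1)$.

After the run, continue probing until every true candidate is found. Let $D_{it}$ be the total number of probes in group $(i,t)$. It is uniform on $\{1,\dots,2m\}$. For $Y_i=\sum_t\min\{D_{it},m\}$, we have $\mathbb E(m^2-Y_i)=m(m-1)/4$. Markov's inequality gives

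$$\Pr(Y_i\le m^2/4)\le1/3.$$

Suppose a query $(i,z)$ opens key $i$. For every $t$, at least $m$ candidates of group $(i,t)$ have $\xi z_t\ge0$, and hence score at least $-1/4>s$. All of them are visited. Thus group $(i,t)$ receives at least $\min\{D_{it},m\}$ probes during the run, and key $i$ receives at least $Y_i$.

Counting separately the opened keys with $Y_i\le m^2/4$ and the other opened keys, we obtain

$$\frac{2N}3\le\frac N3+\frac{4m(T+1)}{m^2/4}.$$

Hence $2T\ge T+1\ge mN/48$. □

We next place these functions in a single convex factor. Let $0<\varepsilon\le1/256$, $h=16\sqrt\varepsilon\le1$, and $\chi(w)=(1-\|w\|^2)_+^3$. Take points $v^1,\dots,v^N\in\mathbb R^d$ at pairwise distance at least $3h$. On $(0,\infty)^d\times Z$, with $\ln y$ taken coordinatewise, define

$$q(y,z)=\varepsilon\sum_{i=1}^N\chi\Bigl(\frac{\ln y-v^i}h\Bigr)\bigl(H_i(z)^2-2\bigr),\qquad E(y,z)=\frac{e^{q(y,z)}}{y_1\cdots y_d}.\tag{3.6}$$

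Near any point, at most one summand is nonzero. In particular, $|q|\le7\varepsilon\le\Lambda/4$.

**Proposition 3.4.** *The function $E$ is convex and continuously differentiable.*

*Proof.* Differentiability is clear. For convexity it suffices to show that, for each $v$, the function

$$\Psi(y,s)=-\sum_j\ln y_j+\varepsilon\chi\Bigl(\frac{\ln y-v}h\Bigr)(s^2-2)$$

is convex on $(0,\infty)^d\times[0,3]$. Indeed, $\Psi$ is nondecreasing in $s$, and $\ln E$ locally has the form $\Psi(y,H_i(z))$. Thus $\ln E$ will be locally convex, hence convex, and so will $E$.

The function $\chi$ is of class $C^2$. Put $\omega=1-\|w\|^2$ on the unit ball. Then $\|\nabla\chi\|^2=36\omega^4(1-\omega)\le9\chi$. Each eigenvalue of $\nabla^2\chi$ is $-6\omega^2$ or $-6\omega^2+24\omega(1-\omega)$, and so lies in $[-6,6]$.

The second derivative of $\Psi$ in the direction $((\alpha_jy_j)_j,b)$ is

$$\|\alpha\|^2+\varepsilon(s^2-2)\Bigl(\frac{\alpha^T\nabla^2\chi\,\alpha}{h^2}-\frac{\sum_j\alpha_j^2\partial_j\chi}h\Bigr)+\frac{4\varepsilon sb}h\langle\nabla\chi,\alpha\rangle+2\varepsilon\chi b^2.$$

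The second term is at least $-84\varepsilon h^{-2}\|\alpha\|^2$. The last two terms together are at least

$$2\varepsilon\chi b^2-36\varepsilon h^{-1}|b|\sqrt\chi\,\|\alpha\|\ge-162\varepsilon h^{-2}\|\alpha\|^2.$$

Since $246\varepsilon h^{-2}=246/256<1$, the second derivative is nonnegative. □

**Theorem 3.5.** *Let $n\ge p\ge2$, $\Lambda\ge1$, and $0<\varepsilon\le1/256$. Suppose a randomized algorithm makes at most $T$ evaluations and returns an $\varepsilon$-optimal point with probability at least $2/3$ on every instance of the model of Section 1 with $\rho\le\ln2$. Then*

$$T\ge\frac n{96}\Bigl(\frac{\Lambda\sqrt{p/\varepsilon}}{1200}\Bigr)^{p-1}.$$

*This remains true if $X$ is known and $f_1,\dots,f_{p-1}$ are known linear functions.*

*Proof.* Put $m=n-d$. The part of $[0,\Lambda]^d$ with $\sum v_j\le d\Lambda/2$ has volume $\Lambda^d/2$. Hence, for some $a\in\{0,\Lambda/2,\dots,(d-1)\Lambda/2\}$, the slab

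$$\Bigl\{v\in[0,\Lambda]^d\Bigm|a\le\sum_jv_j\le a+\Lambda/2\Bigr\}$$

has volume at least $\Lambda^d/(2d)$. Let $v^1,\dots,v^N$ be a maximal $3h$-separated subset of this slab. The balls of radius $3h$ around these points cover it, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Using $2d\le2^d$, we get

$$N\ge\Bigl(\frac{\Lambda\sqrt{d/\varepsilon}}{400}\Bigr)^d.\tag{3.7}$$

With $b=a+3\Lambda/4$, define

$$B=[1,e^\Lambda]^d\times Z,\qquad X=\{(y,z)\in B\mid y_1\cdots y_d\ge e^a\},$$

$$f_j=y_j\quad(j\le d),\qquad f_p=\max\{1,e^bE\}.$$

The set $X$ is a convex body. The factors are convex and Lipschitz on $B$ by Proposition 3.4, and they satisfy (1.1) because $|q|\le\Lambda/4$. In the coordinates $v=\ln y$, volume has density $e^{\sum v_j}$. The reflection $v_j\mapsto\Lambda-v_j$ sends $B\setminus X$ into $X$ and increases this density there. Thus $\rho\le\ln2$.

Let $\xi$ be the sign vector of key $i^*$. At the feasible point $(e^{v^{i^*}},-\xi)$, we have $e^bE\ge1$, and $q\le-\varepsilon$ by (3.5). Hence $P^*\le e^{b-\varepsilon}$. Since $P\ge e^{b+q}$ everywhere and $(1+\varepsilon)e^{-\varepsilon}<1$, every $\varepsilon$-optimal point $(y,z)$ has $q(y,z)<0$. By (3.5), this forces $\|\ln y-v^{i^*}\|<h$, and $z$ must open key $i^*$. Such a point therefore yields the output required in Proposition 3.3.

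Each evaluation can be answered with at most one query, taking the subgradient $0$ for $f_p$ where $e^bE\le1$. Proposition 3.3 gives $T\ge mN/96$. Finally, use (3.7), $m\ge n/p\ge n2^{-d}$, and $d\ge p/2$. □

### 3.3. Lipschitz and Smooth Factors

Let $X=B$ have Euclidean diameter at most one, and keep (1.1). In the *Lipschitz class*, the factors are $\kappa$-Lipschitz and the returned subgradients have norm at most $\kappa$. In the *smooth class*, the factors have $\kappa$-Lipschitz gradients, which the evaluations return. Put $\nu=2$ for the first class and $\nu=1/2$ for the second.

**Theorem 3.6.** *Fix $p\ge2$ and $\Lambda\ge1$. There is $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $n\ge p$, and $0<\varepsilon\le1/256$, the least worst-case number of evaluations needed to find an $\varepsilon$-optimal point in either class is*

$$\Theta\Bigl(\varepsilon^{-(p-1)/2}\min\bigl\{n,(\kappa/\varepsilon)^\nu\bigr\}\Bigr).$$

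*The number $\kappa_0$ and the implied constants depend only on $p$ and $\Lambda$. The upper bound is deterministic, and the lower bound holds for randomized algorithms with success probability $2/3$.*

*Proof.* Theorem 3.1 gives the upper bound with $n$. For the other upper bound, cover $U$ by $O(\varepsilon^{-d/2})$ cubes of half-side at most $\sqrt{\varepsilon/(2p)}$. For each center $u$, consider

$$A_u(x)=\frac1p\sum_je^{u_j-\bar u}f_j(x)=P(x)^{1/p}e^{\psi((u-u(x))/2)}.$$

After division by the sum of its weights, $A_u$ is at least one and has the same regularity as the factors. The projected subgradient method [14] or Nesterov's method [20] minimizes it to relative error $\varepsilon/(4p)$ with $O((\kappa/\varepsilon)^\nu)$ evaluations in $X$. Let $x^*$ be optimal. For a cube containing $u(x^*)$, the resulting point $x$ satisfies

$$P(x)\le A_u(x)^p\le e^{\varepsilon/4}A_u(x^*)^p\le e^{\varepsilon/2}P^*\le(1+\varepsilon)P^*.$$

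The best of the computed points is therefore $\varepsilon$-optimal.

For the lower bound, let $1\le m\le n-d$. In (3.6), use a maximal $3h$-separated subset of $[0,\Lambda/(2d)]^d$, so that $N=\Omega(\varepsilon^{-d/2})$. On $[1,e^{\Lambda/(2d)}]^d\times Z$, take $f_j=y_j$ for $j\le d$ and $f_p=e^{3\Lambda/4}E$. These factors satisfy (1.1) without truncation. The last two paragraphs of the proof of Theorem 3.5, with $a=0$, show that $mN/96$ evaluations are necessary.

Substitute $z=\sqrt m\,\zeta$, and append $n-d-m$ unused variables ranging over a unit ball. The domain now has diameter $O(1)$. The gradient of $\zeta\mapsto H_i(\sqrt m\,\zeta)$ has norm at most $\sqrt m$ and Lipschitz constant at most $m/\tau=8m^2$. As functions of $y$, the cutoffs in (3.6) have gradients of size $O(\varepsilon^{-1/2})$ and Hessians of size $O(\varepsilon^{-1})$. Their supports are disjoint, so the product rule gives

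$$\|\nabla q\|=O(\sqrt\varepsilon+\varepsilon\sqrt m),\qquad\operatorname{Lip}(\nabla q)=O(1+\sqrt{\varepsilon m}+\varepsilon m^2)=O(1+\varepsilon m^2).$$

Rescale the domain to diameter one. For some $C=C(p,\Lambda)$, all factors then have Lipschitz constant at most $C(1+\varepsilon\sqrt m)$, and their gradients have Lipschitz constant at most $C(1+\varepsilon m^2)$. Choose

$$\kappa_0=2C,\qquad m=\min\Bigl\{n-d,\ \Bigl\lfloor\Bigl(\frac\kappa{2C\varepsilon}\Bigr)^\nu\Bigr\rfloor\Bigr\}\ge1.$$

The instances belong to the required class, and $m=\Omega(\min\{n,(\kappa/\varepsilon)^\nu\})$. □

## 4. Conclusion

Given bounds on the factors, the finite termination guarantee of [5] can be replaced by an explicit count of first-order evaluations. For $n\ge p$, $\varepsilon\le1/256$, and $\rho\le\ln2$, the optimal count is $n(\Lambda\sqrt{p/\varepsilon})^{p-1}$ up to a factor $C^p$, and Algorithm 2 attains it. For fixed $p$, $\Lambda$, and $\kappa\ge\kappa_0$, and in sufficiently high dimension, the optimal orders are $\varepsilon^{-(p+3)/2}$ for Lipschitz factors and $\varepsilon^{-p/2}$ for smooth factors.

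As usual in oracle complexity, these bounds do not charge for computations on the model, such as finding centroids. The case $n<p$ and the best value of $C$ are not settled here.
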